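\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\operatorname{err}}

\begin{document}

\title{Recovering games from perturbed equilibrium play\\ under arbitrarily small payoff shifters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately a finite game can be recovered from $l$ markets, each of which reveals one action profile drawn from a correlated equilibrium of a perturbed game. The payoff of each action is moved by an observed shifter and by a hidden Gaussian shock of unknown covariance. Equilibrium selection is arbitrary, except that it depends on the shifter and the shock only through their sum. For games of fixed size with bounded payoffs, shifters that fill an arbitrarily small ball allow recovery at a polynomial rate, and we find the minimax exponent. The optimal error is $l^{-1/(2n)+o(1)}$ with $n$ players and two actions each, and $l^{-1/(2m)+o(1)}$ with two players and $m$ actions each. Gaussian shifters of any positive variance give $l^{-1/2+o(1)}$. When the covariance is known, least squares followed by a convex program attains these rates. If selection may depend on the shifters separately, bounded shifters fail to identify some games.
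\end{abstract}

\section{Introduction}

This paper asks how accurately the payoffs of a complete-information game can be inferred from equilibrium play. An observer watches many markets, each of which plays a perturbed copy of one underlying game. He sees part of the perturbation, the \emph{payoff shifter}, and he does not know which equilibrium the players select.

There are two standard responses to unknown selection. One looks for markets whose shifters are so large that all players but one have a dominant action~\cite{T03,BHR10}. This requires shifters of unbounded support. The other settles for the set of games consistent with the data~\cite{CT09,BMM11}. Ziani, Chandrasekaran, and Ligett~\cite{ZCL} describe such a set by convex constraints, for an observer who sees the entire correlated equilibrium of each market. They bound the recovery error when expected payoffs are also observed. For an observer who has only shifters, their simulations suggest that larger shifters help, but they give no recovery guarantee.

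We determine the optimal recovery rate for an observer who has only shifters and sees a single play per market. We make two assumptions that~\cite{ZCL} does not: the hidden shocks are Gaussian, and selection does not depend on which part of the perturbation the observer happens to record. Under these assumptions large shifters are unnecessary. In games of any fixed size, the rate exponent depends on the number of the opponents' actions and on the tail shape of the shifters. It does not depend on their scale.

\subsection{Summary of results}

Let player $q$ have $m_q$ actions, and write $D_p=\sum_{q\ne p}(m_q-1)$. Shifters and shocks are attached to each player's own actions, as in entry games. Payoffs and the eigenvalues of the shock covariance lie in known bounded ranges. Our main result, Theorem~\ref{thm:main}, concerns shifters whose density decays like $\exp(-|\beta|^s)$, where $2\le s\le\infty$ and $s=\infty$ means bounded support. The minimax error in the payoff differences of player $p$ is
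\[
l^{-\rho_p+o(1)},\qquad \rho_p=\frac{1}{2+2D_p(1-2/s)}.
\]
The upper bound holds when the covariance is unknown, and the lower bound holds even when it is known. Theorem~\ref{thm:unrestricted} shows what happens without the assumption on selection. The extreme cases are as follows.

\begin{center}
\begin{tabular}{l|cc}
 & bounded shifters & $N(0,\sigma^2I)$ shifters\\ \hline
payoff-based selection & $l^{-1/(2+2D_p)+o(1)}$ & $l^{-1/2+o(1)}$ for every $\sigma>0$\\
unrestricted selection & not identified in general & at least of order $l^{-C\sigma^2}$
\end{tabular}
\end{center}

The idea is that selection can affect the opponents' play only when one of $D_p$ payoff margins lies in a bounded interval. A high power of the product of these margins puts almost no weight on that region. The margins are hidden, but the data weighted in this way can be read off a Taylor coefficient of the observed choice probabilities. Reducing the selection bias to $1/\lambda$ multiplies the sampling error by about $\lambda^{D_p(1-2/s)}$, and balancing the two gives $\rho_p$.

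When the covariance is known, this idea gives an estimator based on least squares and convex optimization (Section~\ref{sec:convex}). It tolerates additional worst-case perturbations of all payoffs, as in~\cite{ZCL}. Section~\ref{sec:unknown} treats unknown covariance, with an estimator for which we make no computational claim. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:ext} extends the convex estimator to graphical games with independent shocks, using a number of markets logarithmic in the number of players.

Elsewhere the size of the game is fixed, and our constants grow quickly with it. The upper bounds cover Nash play as a special case. The lower bounds are worst-case over games and use correlated equilibria.

\subsection{Related work}

The closest work is that of Kashaev~\cite{K18}; see also Kashaev and Salcedo~\cite{KS19}. Kashaev shows that bounded covariates can replace covariates of full support if they affect outcomes only through an index with Gaussian noise. Our assumption on selection is a version of his exclusion restriction, and the qualitative insight that it restores identification is his. For binary games he identifies payoffs up to the coefficients of the covariates and, if it is unknown, the covariance matrix. His argument for games rests on completeness of the Gaussian family and gives no rate. Our contribution is a uniform polynomial rate for all finite games, the exact exponent, and the fact that an unknown covariance leaves the exponent unchanged.

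Kline~\cite{K16} identifies and estimates entry games with bounded regressors under pure-strategy Nash play, assuming only a unimodal shock density. His model and ours are incomparable. Khan and Tamer~\cite{KT10} and Khan and Nekipelov~\cite{KN18} show that parameters identified through extreme covariates often cannot be estimated at the parametric rate. Their obstacle is an unknown shock distribution, whereas ours is an unknown selection rule. Koh~\cite{Koh} computes convex outer bounds on identified sets. Barbara et al.~\cite{BPBC} give minimax rates for the set of payoffs consistent with repeated samples from one Nash equilibrium.

We borrow three general tools. Least-squares extrapolation of analytic functions is studied in~\cite{DT19}. Lower bounds by moment matching, dual to polynomial approximation, go back to~\cite{LNS99,CL11}. The last step of our convex estimator is the inversion of Hotz and Miller~\cite{HM93}, in the convex form of~\cite{CGS16}.

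\section{Model and setting}

\subsection{Players' behavior}

There are $n\ge2$ players. Player $p$ has an action set $\cA_p$ of size $m_p\ge2$, and a payoff $G_p(a)\in[-B,B]$ at each profile $a\in\cA=\prod_p\cA_p$. Let $d=\sum_p(m_p-1)$.

Each player has a reference action $0$. A \emph{shift} $z\in\RR^d$ has a coordinate $z_p(i)$ for each player $p$ and action $i\ne0$, and we put $z_p(0)=0$. The game $G+z$ has payoffs $G_p(a)+z_p(a_p)$.

\begin{definition}
A distribution $e$ on $\cA$ is a \emph{correlated equilibrium} of $G$ if, for all $p$ and all $i,i'\in\cA_p$,
\[
\sum_{a_{-p}}e(i,a_{-p})\big(G_p(i,a_{-p})-G_p(i',a_{-p})\big)\ge0 .
\]
\end{definition}

\subsection{Observation model}

Market $k\in[l]$ plays the complete-information game
\[
G^k=G+\beta^k+\varepsilon^k+\xi^k .
\]
The shifter $\beta^k\sim\nu$ and the shock $\varepsilon^k\sim N(0,\Sigma)$ are shifts, independent of each other and of earlier markets. The term $\xi^k$ is an arbitrary perturbation that moves each payoff by at most $\delta\le B$. We take $\delta=0$ except in Sections~\ref{sec:convex} and~\ref{sec:ext}. The observer sees $\beta^k$ and one action profile $a^k$.

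\begin{definition}
A \emph{selection rule} for $G$ is a measurable map $S$ from $\RR^d$ to distributions on $\cA$ such that $S(z)$ is a mixture of correlated equilibria of games $G+z+\xi$ with $\|\xi\|_\infty\le\delta$. We write $S_a(z)$ for the probability of $a$.
\end{definition}

When $\delta=0$, this just says that $S(z)$ is a correlated equilibrium of $G+z$.

\begin{assumption}[Payoff-based selection]\label{as:sel}
Given the earlier markets and $(\beta^k,\varepsilon^k)$, the profile $a^k$ has law $S^k(\beta^k+\varepsilon^k)$. Here $S^k$ is a selection rule for $G$ that may depend on the earlier markets.
\end{assumption}

The rule may be discontinuous and may change from market to market. It cannot react to the way the shift divides into a recorded part and a hidden part.

\subsection{Observer's knowledge about the perturbations}

\begin{assumption}\label{as:tail}
The eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$. The shifters have \emph{tail index} $s\in[2,\infty]$, meaning that for some $c_0,C_0>0$:
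\begin{itemize}
\item if $s<\infty$, then $\nu$ has a density at least $c_0e^{-C_0|\beta|^s}$, and $\nu(|\beta|>L)\le C_0e^{-c_0L^s}$ for all $L$;
\item if $s=\infty$, then $\nu$ has bounded support and a density at least $c_0$ on the ball $|\beta|\le c_0$.
\end{itemize}
The observer knows $B,\kappa,s,c_0,C_0$. He need not know $\nu$.
\end{assumption}

\subsection{Recovering the game}

Play depends only on differences between a player's own payoffs, so we measure error by
\[
\err_p(\hat G,G)=\max_{a_{-p},\,i,\,i'}\Big|\big(\hat G_p(i,a_{-p})-\hat G_p(i',a_{-p})\big)-\big(G_p(i,a_{-p})-G_p(i',a_{-p})\big)\Big| .
\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:sel} and~\ref{as:tail} hold with $\delta=0$. Fix the action sets, a player $p$, and $\gamma>0$, and let $\rho_p=1/(2+2D_p(1-2/s))$. For all sufficiently large $l$:
\begin{enumerate}
\item[(a)] There is an estimator such that, for every $G$, $\Sigma$ and sequence of selection rules, $\err_p(\hat G,G)\le l^{-\rho_p+\gamma}$ with probability at least $1-1/l$.
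\item[(b)] For every $\Sigma$ and every estimator, even one that knows $\Sigma$ and $\nu$, there are a game $G$ and a single selection rule under which $\err_p(\hat G,G)\ge l^{-\rho_p-\gamma}$ with probability at least $1/3$.
\end{enumerate}
\end{theorem}

\section{A convex optimization framework}\label{sec:convex}

In this section we build the tools used throughout the paper, and we solve the problem for known $\Sigma$.

\subsection{Fitting the choice probabilities}

Each argument below fixes two constants $\tau\in(0,1]$ and $\Lambda\in[1,d+2]$. Let $r$ be the largest even integer with $r^{r\Lambda/2}\le\sqrt l$, and put
\[
\lambda=r^{r/2},\qquad R=c_1r^{(1-\tau)/2},\qquad K=\lceil (d+2)/\tau\rceil\, r .
\]
Here $c_1\le1$ is a positive constant small enough that $[-c_1,c_1]^d$ lies in the ball of radius $c_0$.

The letters $c,C$ denote positive constants that may depend on the fixed parameters, but not on $l$, $G$, $\Sigma$ or the selection rules. We write
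\[
X\lesssim Y\quad\text{to mean}\quad X\le C^rY .
\]
Since $r=\Theta(\log l/\log\log l)$, we have $C^r=l^{o(1)}$ and $C^r\lambda^{-c}\to0$. Also $\lambda^\Lambda\le\sqrt l\lesssim\lambda^\Lambda$, so $\lambda=l^{1/(2\Lambda)-o(1)}$. Powers of $r$ and of $\log l$ are $\lesssim1$. We always take $l$ large.

Let $\phi_\Sigma$ be the $N(0,\Sigma)$ density and let $\bar S=\frac1l\sum_kS^k$, which is again a selection rule. The average choice probabilities are
\[
f_a(\beta)=(\bar S_a*\phi_\Sigma)(\beta)=\int\bar S_a(z)\phi_\Sigma(z-\beta)\,dz .
\]
For a power series $F=\sum_\alpha F_\alpha\beta^\alpha$, define $\|F\|=\sum_{|\alpha|\le K}|F_\alpha|R^{|\alpha|}$. The next three lemmas are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:box}
For each box $Q\subset\RR^d$ with nonempty interior, every polynomial $\psi$ of degree at most $K$ satisfies $\sum_\alpha|\psi_\alpha|\le C_Q^K\int_Q|\psi|$.
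\end{lemma}

\begin{lemma}\label{lem:taylor}
If $|N|\le1$, then $F=N*\phi_\Sigma$ is entire, and $\sum_{|\alpha|=j}|F_\alpha|\le(C/\sqrt j)^j$ for all $j\ge1$. In particular $\|F\|\lesssim1$ and $\sum_{|\alpha|>K}|F_\alpha|R^{|\alpha|}\lesssim\lambda^{-(d+2)}$.
\end{lemma}

Let $\hat f_a$ be the polynomial of degree at most $K$ obtained by least-squares regression of $\one\{a^k=a\}$ on $\beta^k$, using the markets with $\beta^k\in[-R,R]^d$.

\begin{lemma}\label{lem:reg}
If $\tau\ge1-2/s$, then with probability at least $1-1/l$ we have $\|\hat f_a-f_a\|\lesssim\lambda^{-\Lambda}$ for all $a$.
\end{lemma}

\subsection{Removing the selection rule}

The \emph{margins} of a profile $a$ are the $d$ numbers $z_q(a_q)-z_q(i)$ with $i\ne a_q$. Fix $p$ and $a_{-p}$, write $D=D_p$, and let $y=(y_1,\dots,y_D)$ be the margins of the opponents of $p$. Put $g_i=G_p(i,a_{-p})$ and $b=4B$.

\begin{lemma}\label{lem:dom}
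Every selection rule has the following properties.
\begin{enumerate}
\item[(i)] A player never plays $a_q$ if one of its margins is below $-b$. She never plays $i$ if $z_q(a_q)-z_q(i)>b$.
\item[(ii)] If all $y_j>b$, the opponents play $a_{-p}$, and $p$ plays only actions $i$ for which $g_i+z_p(i)$ is within $2\delta$ of its maximum.
\end{enumerate}
\end{lemma}

\begin{proof}
Payoffs in $G+\xi$ differ by at most $b$, and correlated equilibria avoid strictly dominated actions. When the opponents' profile is deterministic, $p$ best responds to it in $G+z+\xi$.
\end{proof}

This lemma is all that our upper bounds use about equilibrium.

We will use either $(z_p,y)$ or the margins of a profile as linear coordinates on $\RR^d$, and we express $z$, $\beta$ and $\Sigma$ in the chosen coordinates. There are finitely many such systems. Passing between them changes $\kappa$ by a constant factor and $\|\cdot\|$ by a factor $\lesssim1$. For a multi-index $\alpha$, define
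\[
T_\alpha F=r^{-|\alpha|/2}\,\partial_t^\alpha\Big[e^{t^\top\Sigma t/2}F(\Sigma t)\Big]_{t=0}.
\]
From now on $T_\alpha$ is used only when every entry of $\alpha$ is at most $r$. Then $|\alpha|\le K$ and $\alpha!\le r^{|\alpha|}$.

\begin{lemma}\label{lem:T}
For bounded $N$ and for every entire $F$,
\[
T_\alpha(N*\phi_\Sigma)=\int N(z)\,(z/\sqrt r)^\alpha\phi_\Sigma(z)\,dz,\qquad |T_\alpha F|\lesssim\lambda^{\tau|\alpha|/r}\,\|F\| .
\]
\end{lemma}

\begin{proof}
The identity follows from $e^{t^\top\Sigma t/2}\phi_\Sigma(z-\Sigma t)=e^{t\cdot z}\phi_\Sigma(z)$. For the bound we may replace $F$ by its Taylor polynomial of degree $K$. On a complex polydisc of radius $cR$, we have $|F(\Sigma t)|\le\|F\|$ and $|e^{t^\top\Sigma t/2}|\lesssim1$. Cauchy's estimate gives $|T_\alpha F|\lesssim(\sqrt r/R)^{|\alpha|}\|F\|$, as claimed.
\end{proof}

\subsection{Recovering the payoffs}

Work in the coordinates $(z_p,y)$. Let $\alpha$ equal $r$ on each $y_j$ and $0$ elsewhere. Define
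\[
w(z)=\phi_\Sigma(z)\prod_{j=1}^D(y_j/\sqrt r)^r,\qquad O=\{y_j>b\ \ \forall j\},\qquad
W(h)=\int_Ow(z)\max_{i\in\cA_p}\big(h_i+z_p(i)\big)\,dz .
\]
The function $W$ is convex and differentiable. Its derivative $\partial_iW(h)$ is the $w$-mass of the part of $O$ on which $i$ attains the maximum.

\begin{algorithm}\label{alg}
For each $a_{-p}$, compute $\hat\mu_i=T_\alpha\hat f_{(i,a_{-p})}$ for all $i\in\cA_p$. Output as $\hat G_p(\cdot,a_{-p})$ a solution $\hat g$ of the convex program
\[
\min_{h\in[-B,B]^{m_p}}\ W(h)-\hat\mu\cdot h .
\]
\end{algorithm}

\begin{theorem}\label{thm:convex}
Let Assumptions~\ref{as:sel} and~\ref{as:tail} hold, with $\Sigma$ known and $0\le\delta\le B$. For each $\gamma>0$ there are $\tau,\Lambda$ such that, for large $l$, Algorithm~\ref{alg} satisfies
\[
\err_p(\hat G,G)\le2(m_p-1)\delta+l^{-\rho_p+\gamma}
\]
with probability at least $1-1/l$.
\end{theorem}

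\begin{proof}
Take $\tau=1-2/s$ if $s>2$, and take $\tau$ small if $s=2$. Let $\Lambda=1+\tau D$, and assume the event of Lemma~\ref{lem:reg}. By Lemma~\ref{lem:T}, $\hat\mu_i$ differs from $\int\bar S_{(i,a_{-p})}w$ by $\lesssim1/\lambda$.

Outside $O$, Lemma~\ref{lem:dom} shows that $\bar S_{(i,a_{-p})}$ vanishes unless some $|y_j|\le b$. Moreover,
\[
\int_{|y_j|\le b}w\le(b/\sqrt r)^r\;\EE\,(|\varepsilon|/\sqrt r)^{r(D-1)}\lesssim1/\lambda .
\]
Setting $\mu_i=\int_O\bar S_{(i,a_{-p})}w$, we obtain
\begin{equation}\label{eq:mu}
|\hat\mu_i-\mu_i|\lesssim1/\lambda,\qquad \sum_i\mu_i=\int_Ow=\sum_i\partial_iW(\hat g).
\end{equation}

Sort the numbers $\hat g_i-g_i$. Suppose that two consecutive values differ by $\zeta>2\delta$; necessarily $\zeta\le4B$. Let $I$ be the set of actions above this gap, and put
\[
M(z)=\max_{i\in I}\big(g_i+z_p(i)\big)-\max_{i\notin I}\big(g_i+z_p(i)\big).
\]
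On $O$, player $p$ plays in $I$ only if $M\ge-2\delta$. The maximizer of $\hat g_i+z_p(i)$ lies in $I$ whenever $M>-\zeta$. Therefore
\begin{equation}\label{eq:gap}
\sum_{i\in I}\big(\partial_iW(\hat g)-\mu_i\big)\ge\int_{O\cap\{-\zeta<M<-2\delta\}}w\ \ge\ C^{-r}(\zeta-2\delta).
\end{equation}
For the last inequality, fix $i\in I$ and $i'\notin I$, and measure each $g_{i''}+z_p(i'')$ relative to $g_{i'}+z_p(i')$. Integrate over the box where this relative value lies in $(-\zeta,-2\delta)$ for $i$ and in $[-4B-2,-4B-1]$ for the remaining actions, and where $y\in[\sqrt r,2\sqrt r]^D$. On this box $w\ge C^{-r}$.

Either $\hat g_i>g_i$ for all $i\in I$, or $\hat g_i<g_i$ for all $i\notin I$. In the first case these coordinates can be decreased, so optimality gives $\partial_iW(\hat g)\le\hat\mu_i$ for $i\in I$. In the second case it gives $\partial_iW(\hat g)\ge\hat\mu_i$ for $i\notin I$. In both cases, \eqref{eq:mu} shows that the left side of~\eqref{eq:gap} is $\lesssim1/\lambda$.

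Thus each of the $m_p-1$ gaps is at most $2\delta+C^r/\lambda$. The error is at most the sum of the gaps, and $\lambda=l^{1/(2+2\tau D)-o(1)}$.
\end{proof}

\section{Unknown covariance: is the same rate attainable?}\label{sec:unknown}

We now let $\delta=0$ and drop the knowledge of $\Sigma$. Our bound on the error in the correlations of the shocks will be only logarithmic in $l$. The key point is that this accuracy suffices.

A \emph{model} is a triple $(G,\Sigma,S)$ that respects the bounds $B$ and $\kappa$, with $S$ a selection rule for $G$. Its choice probabilities are $f_a=S_a*\phi_\Sigma$. The next lemma bounds the diameter of the set of games consistent with the fitted polynomials.

\begin{lemma}\label{lem:stab}
Fix $\gamma\in(0,1)$ and let $\Lambda=1+\tau(D+\gamma m_p)$. If two models $(G,\Sigma,S)$ and $(\tilde G,\tilde\Sigma,\tilde S)$ satisfy $\|f_a-\tilde f_a\|\lesssim\lambda^{-\Lambda}$ for all $a$, then $\err_p(\tilde G,G)\lesssim1/\lambda$.
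\end{lemma}

\begin{proof}
Steps 1--3 hold for every profile $a$, with its margins as coordinates. We index the coordinates by $u,v$.

\medskip\noindent\emph{Step 1: extrapolation.} Let $L=c\sqrt r$ and $|\beta|_\infty\le L$. Split the Taylor series at degree $r$. By Lemma~\ref{lem:taylor},
\begin{equation}\label{eq:extra}
|f_a(\beta)-\tilde f_a(\beta)|\le(\sqrt r/R)^r\|f_a-\tilde f_a\|+2\sum_{j>r}(CL/\sqrt j)^j\le e^{-r},
\end{equation}
provided that $c$ is small. Here we used that the first term is $\lesssim\lambda^{\tau-\Lambda}\le1/\lambda$.

\medskip\noindent\emph{Step 2: a rough comparison of the covariances.} We claim that
\begin{equation}\label{eq:cov}
\tilde\Sigma_{uv}-\Sigma_{uv}=O(r^{-1/2}),\qquad \tilde\Sigma_{uu}-\Sigma_{uu}=O(1/r)\qquad\text{for all }u,v .
\end{equation}
Let $t$ be a coordinate vector or a sum of two distinct ones. Put $Q=t^\top\Sigma t$ and $\tilde Q=t^\top\tilde\Sigma t$. Take $\beta=-L'\Sigma t$, where $L'=c'\sqrt r$ and $c'$ is small. The profile $a$ is certain when all margins exceed $b$, and impossible when one is below $-b$. Hence
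\[
f_a(\beta)\ge\int_{[b+1,b+2]^d}\phi_\Sigma(z-\beta)\,dz\ge e^{-L'^2Q/2-CL'},\qquad
\tilde f_a(\beta)\le e^{-(L'Q-2b)^2/(2\tilde Q)} .
\]
The second bound is the Gaussian tail bound for the event $t\cdot z\ge-2b$. For small $c'$ the first bound exceeds $2e^{-r}$, so~\eqref{eq:extra} gives $\tilde f_a(\beta)\ge f_a(\beta)/2$. Taking logarithms yields $Q^2/\tilde Q\le Q+C/L'$, and so $Q\le\tilde Q+C/L'$. Symmetry and polarization give the first claim.

For the second claim, let $z_u=z_q(a_q)-z_q(i)$. Set $\beta_v=L$ for $v\ne u$, and let $\beta_u\in\{0,1\}$. With probability $1-O(e^{-cr})$, all margins other than $z_u$ exceed $b$. On that event, apart from ties, $a$ is played exactly when $z_u>c_u:=G_q(i,a_{-q})-G_q(a)$. So, with $\Phi$ the standard normal distribution function,
\[
f_a(\beta)=\Phi\big((\beta_u-c_u)/\sqrt{\Sigma_{uu}}\big)+O(e^{-cr}),
\]
and likewise for the other model. The arguments of $\Phi$ are bounded. Use~\eqref{eq:extra}, invert $\Phi$, and subtract the equations for the two values of $\beta_u$. This gives $\tilde\Sigma_{uu}-\Sigma_{uu}=O(e^{-cr})$.

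\medskip\noindent\emph{Step 3: $T_\alpha$ tolerates errors of this size.} We define $T_\alpha$ using $\Sigma$. Let $\Omega=\Sigma+\Delta$ be symmetric, with $\Delta$ obeying the bounds in~\eqref{eq:cov}. Let $N$ be either a function bounded by $1$ and supported on $\{|z_u|\le b\}$, or surface measure on part of a hyperplane $\{z_u=\text{const}\}$ inside that slab. We claim that, for every $v$,
\begin{equation}\label{eq:slab}
|T_\alpha(N*\phi_\Omega)|+|T_\alpha\,\partial_v(N*\phi_\Omega)|\lesssim r^{-\alpha_u/2}.
\end{equation}
Indeed,
\[
e^{t^\top\Sigma t/2}\phi_\Omega(z-\Sigma t)=\phi_\Omega(z)\exp\Big(z\cdot t-z^\top\Omega^{-1}\Delta t+\tfrac12t^\top\Delta t-\tfrac12(\Delta t)^\top\Omega^{-1}\Delta t\Big).
\]
Consider complex $t$ with $|t_u|\le r$ and all other coordinates of modulus at most $\sqrt r$. By~\eqref{eq:cov}, $|\Delta t|=O(\sqrt r)$ and $|t^\top\Delta t|=O(r)$. This is where the better bound on the diagonal is needed.

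If $|z_u|\le b$, the exponent is therefore $O(r+\sqrt r\,|z|)$, and the whole expression has modulus $\lesssim e^{-c|z|^2}$. Differentiating the kernel only adds a factor $O(r+|z|)$. Integrate against $N$ and apply Cauchy's estimate on this polydisc. The result is
\[
\lesssim r^{-|\alpha|/2}\,\alpha!\;r^{-\alpha_u}\,r^{-(|\alpha|-\alpha_u)/2}\le r^{-\alpha_u/2}.
\]

\medskip\noindent\emph{Step 4: reduction to one coordinate.} Fix $a_{-p}$. Each pair $i\ne i'$ of actions of $p$ has a threshold $g_{i'}-g_i$ and a variance $\operatorname{Var}(\varepsilon_p(i)-\varepsilon_p(i'))$. Let $\eta$ be the largest discrepancy between the two models in any of these numbers, and fix a pair $i,i'$ that attains it. We will show that $\eta\lesssim1/\lambda$, which proves the lemma.

Let $a=(i,a_{-p})$, and write its margins as $(x,x^\circ,y)$. Here $x=z_p(i)-z_p(i')$, and $x^\circ$ collects the other $m_p-2$ margins of $p$. Exchanging the models if necessary, assume that $\tilde\Sigma_{xx}\ge\Sigma_{xx}$. By polarization, the entries of $\tilde\Sigma-\Sigma$ among the margins of $p$ are $O(\eta)$.

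Let $\alpha^0$ equal $r$ on each $y_j$, the largest even integer at most $\gamma r$ on each coordinate of $x^\circ$, and $0$ on $x$. Let $\alpha^1$ be the same with exponent $1$ on $x$. For $\alpha\in\{\alpha^0,\alpha^1\}$ we have $|\alpha|\le r(D+\gamma m_p)$, so Lemma~\ref{lem:T} gives
\[
|T_\alpha(f_a-\tilde f_a)|\lesssim1/\lambda .
\]

Let $\theta\in\RR^d$ equal $b$ on each $y_j$ and equal the corresponding threshold on each margin of $p$. Define $\tilde\theta$ in the same way, and put
\[
H(\theta,\Omega)=\one\{z_u>\theta_u\ \forall u\}*\phi_\Omega .
\]
By Lemma~\ref{lem:dom}, $S_a$ equals the indicator of this orthant almost everywhere outside the slabs $|y_j|\le b$. By~\eqref{eq:slab}, we may thus replace $f_a$ by $H(\theta,\Sigma)$ and $\tilde f_a$ by $H(\tilde\theta,\tilde\Sigma)$, changing $T_\alpha$ by $\lesssim1/\lambda$.

Let $(\theta^*,\Sigma^*)$ agree with $(\theta,\Sigma)$, except that $\theta^*_x=\tilde\theta_x$ and $\Sigma^*_{xx}=\tilde\Sigma_{xx}$. Move along the segment from $(\tilde\theta,\tilde\Sigma)$ to $(\theta^*,\Sigma^*)$. Every covariance on this segment is covered by Step 3. By the heat equation, the derivative of $H$ along it is
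\[
-\sum_u\dot\theta_u\,\partial_uH+\frac12\sum_{u,v}\dot\Omega_{uv}\,\partial_u\partial_vH .
\]
Since $\dot\theta_x=\dot\Omega_{xx}=0$, every nonzero term contains some $\partial_u$ with $u\ne x$. Now $\partial_uH$ is the convolution of $\phi_\Omega$ with surface measure on the face $z_u=\theta_u$, and $|\theta_u|\le b$. So~\eqref{eq:slab} applies. A term that involves some $y_j$ contributes $\lesssim1/\lambda$. Any other term involves $x^\circ$ and has coefficient $O(\eta)$, so it contributes $\lesssim\eta\lambda^{-\gamma}$. Altogether,
\begin{equation}\label{eq:onedim}
\big|T_\alpha\big(H(\theta,\Sigma)-H(\theta^*,\Sigma^*)\big)\big|\lesssim\mathcal E:=\lambda^{-1}+\eta\lambda^{-\gamma},\qquad\alpha\in\{\alpha^0,\alpha^1\}.
\end{equation}

\medskip\noindent\emph{Step 5: the last coordinate.} Let $X\sim N(\tilde\theta_x,\tilde\Sigma_{xx}-\Sigma_{xx})$. Then $H(\theta^*,\Sigma^*)$ is the expectation of $H(\theta,\Sigma)$ with $\theta_x$ replaced by $X$. Define
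\[
\omega(x)=\int_{\{z_u>\theta_u\ \forall u\ne x\}}(z/\sqrt r)^{\alpha^0}\phi_\Sigma(z)\,dx^\circ\,dy .
\]
The exponents are even, so $\omega\ge0$. Gaussian moment bounds give $\omega+|\omega'|\lesssim1$ on $\RR$. Restricting the integral to $[\sqrt r,2\sqrt r]^{d-1}$ gives $\omega\ge C^{-r}$ on $[-b-1,b+1]$. By Lemma~\ref{lem:T} and~\eqref{eq:onedim},
\[
\Big|\EE\int_{\theta_x}^X\omega(x)\,dx\Big|\lesssim\mathcal E,\qquad
\EE\int_{\theta_x}^X(x-\theta_x)\,\omega(x)\,dx\lesssim\mathcal E .
\]
Put $V=\EE(X-\theta_x)^2=(\tilde\theta_x-\theta_x)^2+\tilde\Sigma_{xx}-\Sigma_{xx}$, which is $O(1)$. The second integral is at least $C^{-r}\min\{(X-\theta_x)^2,1\}$. As $X$ is Gaussian, the Paley--Zygmund inequality shows that this minimum has expectation at least $cV$. Hence $V\lesssim\mathcal E$.

The first expectation differs from $\omega(\theta_x)(\tilde\theta_x-\theta_x)$ by $\lesssim V$. Hence $|\tilde\theta_x-\theta_x|\lesssim\mathcal E$ as well. By the choice of $i,i'$, we conclude that $\eta\le C^r(\lambda^{-1}+\eta\lambda^{-\gamma})$. Since $C^r\lambda^{-\gamma}\to0$, this gives $\eta\lesssim1/\lambda$.
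\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Choose $\tau$ as in Theorem~\ref{thm:convex} and $\Lambda$ as in Lemma~\ref{lem:stab}. Output the game of a model that minimizes $\max_a\|\hat f_a-\tilde f_a\|$ to within $\lambda^{-\Lambda}$. The objective involves finitely many Taylor coefficients, so a countable family of models suffices and the choice can be made measurable.

The triple $(G,\Sigma,\bar S)$ is a candidate. On the event of Lemma~\ref{lem:reg}, the chosen model therefore satisfies $\|f_a-\tilde f_a\|\lesssim\lambda^{-\Lambda}$ for all $a$. Lemma~\ref{lem:stab} gives error $l^{-1/(2\Lambda)+o(1)}$. Finally, $1/(2\Lambda)$ can be made arbitrarily close to $\rho_p$.
\end{proof}

\section{When is faster recovery impossible?}\label{sec:lower}

In this section $\delta=0$. We construct two nearby games and use the freedom in equilibrium selection to hide the difference between them.

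\subsection{Two nearby games}

Let $\mathbf 0$ be the profile of reference actions, and use its margins as coordinates. Write $x_i$ for the margin of $p$ against $i\ne0$, and $y_1,\dots,y_D$ for those of the opponents. Put $b_0=B/2$.

In the game $G$, every action other than $0$ pays zero. Action $0$ pays an opponent $b_0$ if $a_p=0$, and $-b_0$ otherwise. It pays player $p$ the amount $b_0$ if all opponents play $0$, and $-b_0$ otherwise. The game $G'$ differs only in that $G'_p(\mathbf 0)=b_0+\eta$, where $0<\eta\le b_0/10$. Thus $\err_p(G,G')=\eta$.

For $i\ne0$, let $\mathbf d_i$ be the unit mass at $\mathbf 0$ minus the unit mass at $(i,\mathbf 0_{-p})$, and let
\[
U_i=\{y_j>b_0\ \forall j,\quad -b_0-\eta<x_i<-b_0,\quad x_i<x_{i'}\ \forall i'\notin\{0,i\}\}.
\]
Given $M\ge2b_0$, let $V_{ij}$ be the box on which $|x_i|,|y_j|\le b_0/10$ and all other coordinates lie in $[M,2M]$. Put $V_i=\bigcup_jV_{ij}$. The sets $U_i$ and $V_{ij}$ are pairwise disjoint.

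\begin{lemma}\label{lem:pair}
There is a selection rule $S$ for $G$ with the following properties. On $V_i$, it gives probability at least $1/8$ to both $\mathbf 0$ and $(i,\mathbf 0_{-p})$. For any measurable functions $h_i$ supported on $V_i$ with $|h_i|\le1/16$, there is a selection rule $S'$ for $G'$ such that, almost everywhere,
\[
S'-S=\sum_{i\ne0}(\one_{U_i}+h_i)\,\mathbf d_i .
\]
\end{lemma}

\begin{proof}
Outside the boxes, select a pure equilibrium as follows. Let the opponents best respond to $a_p\ne0$, and let $p$ best respond to them. If $p$ chooses a nonzero action, stop. Otherwise let the opponents best respond to $a_p=0$. This can only enlarge the set of opponents who play $0$, so $0$ remains a best response for $p$. Apart from ties, the procedure gives different results in the two games only on the sets $U_i$. There it gives $(i,\mathbf 0_{-p})$ in $G$ and $\mathbf 0$ in $G'$.

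Now consider $V_{ij}$, and let $y_j$ be the margin of player $q$ against action $i_q$. All nonzero actions, except $i$ for $p$ and $i_q$ for $q$, are strictly dominated by $0$. In the remaining $2\times2$ game, use the probabilities
\[
(0,0):\ \tfrac38+h,\qquad(i,0):\ \tfrac18-h,\qquad(0,i_q):\ \tfrac18,\qquad(i,i_q):\ \tfrac38,
\]
with $h=0$ for $S$ and $h=h_i(z)$ for $S'$. Call $(0,0)$ and $(i,i_q)$ matches. Given any recommendation, a match has probability at least $5/8$. In either game, obeying gains at least $0.9b_0$ in a match and loses at most $1.2b_0$ otherwise. Since $5\cdot0.9>3\cdot1.2$, this is a correlated equilibrium.
\end{proof}

\subsection{Payoff-based selection}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
First let $s>2$. Fix $0<\tau'<\tau<1-2/s$, and take $\Lambda=1+\tau'D$ and $M=\sqrt r$. Let $\mathcal I$ be the set of multi-indices $\alpha$ with $|\alpha|\le K$ and $\alpha_{y_j}<r$ for at least one $j$. We choose $h_i$ so that the moments
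\[
\mathfrak m_\alpha=\int(\one_{U_i}+h_i)\,z^\alpha\phi_\Sigma
\]
vanish for all $\alpha\in\mathcal I$.

\medskip\noindent\emph{Matching the moments.} On $U_i$ the coordinate $x_i$ is bounded and ranges over an interval of length $\eta$. So, for $|\alpha|\le K$,
\begin{equation}\label{eq:signal}
\int_{U_i}|z^\alpha|\phi_\Sigma\lesssim\eta\,r^{(|\alpha|-\alpha_{x_i})/2}.
\end{equation}
Let $\psi=\sum_{\alpha\in\mathcal I}\psi_\alpha z^\alpha$. Dividing the large coordinates of $V_{ij}$ by $\sqrt r$ turns it into a fixed box, and $\phi_\Sigma\ge C^{-r}$ on $V_{ij}$. Lemma~\ref{lem:box} therefore gives
\[
|\psi_\alpha|\,r^{(|\alpha|-\alpha_{x_i}-\alpha_{y_j})/2}\lesssim\int_{V_{ij}}|\psi|\phi_\Sigma\qquad\text{for all }\alpha,j .
\]
For each $\alpha\in\mathcal I$, use an index $j$ with $\alpha_{y_j}<r$. Combining with~\eqref{eq:signal} and summing over $\alpha$, we obtain a constant $C_1\ge1$ such that
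\[
\Big|\int_{U_i}\psi\phi_\Sigma\Big|\le C_1^r\,\eta\lambda\int_{V_i}|\psi|\phi_\Sigma .
\]
Set $\eta=1/(16C_1^r\lambda)$. Then $\psi\mapsto-\int_{U_i}\psi\phi_\Sigma$ has norm at most $1/16$ on a subspace of $L^1(V_i,\phi_\Sigma\,dz)$. By the Hahn--Banach theorem it is represented by a function $h_i$ with $|h_i|\le1/16$. This is the required function.

\medskip\noindent\emph{Bounding what remains.} Let $t=\Sigma^{-1}\beta$, and suppose that $|t|_\infty\le R$. The difference between the two laws of $a$ given $\beta$ is a combination of the $\mathbf d_i$. The coefficient of $\mathbf d_i$ is
\[
\int(\one_{U_i}+h_i)(z)\,\phi_\Sigma(z-\beta)\,dz=e^{-t^\top\Sigma t/2}\sum_{\alpha\notin\mathcal I}\frac{t^\alpha\,\mathfrak m_\alpha}{\alpha!}.
\]
The terms of degree $j>K$ sum in absolute value to at most $\EE(R|\varepsilon|_1)^j/j!\le(CR/\sqrt j)^j$. Together they contribute $\lesssim\lambda^{-(d+2)}$.

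Every other term has $\alpha_{y_j}\ge r$ for all $j$, and so $|\alpha|\ge Dr$. On each $V_{ij}$ the coordinate $y_j$ is bounded. Together with~\eqref{eq:signal}, this gives $|\mathfrak m_\alpha|\lesssim\lambda^{-1}r^{|\alpha|/2}$. Also $1/\alpha!\le d^{|\alpha|}/|\alpha|!\lesssim r^{-|\alpha|}$. The term is therefore
\[
\lesssim\lambda^{-1}(R/\sqrt r)^{|\alpha|}\le\lambda^{-1-\tau D},
\]
and the number of such terms is polynomial in $r$.

Under $S$, each affected profile has probability at least $\frac18\int_{V_i}\phi_\Sigma(z-\beta)\,dz\ge C^{-r}$. Hence the $\chi^2$-divergence between the two conditional laws is $\lesssim\lambda^{-2-2\tau D}$. Since $l\lesssim\lambda^{2+2\tau'D}$, the product of $l$ and this divergence tends to zero.

With probability tending to one, all $l$ markets satisfy $|t|_\infty\le R$. For $s=\infty$ this holds because $R\to\infty$. For $s<\infty$ it holds because $s(1-\tau)/2>1$, so that $R^s/\log l\to\infty$. The total variation distance between the two laws of the data thus tends to zero. Any estimator errs by at least $\eta/2$, with probability at least $1/3$, in one of the two models. Finally $\eta=l^{-1/(2+2\tau'D)-o(1)}$, and $\tau'$ can be taken arbitrarily close to $1-2/s$.

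\medskip
Now let $s=2$, so that $\rho_p=1/2$. Let $z^0$ raise the payoff of one action of $p$ by $\eta$. Compare $G$ under a rule $S$ with $G+z^0$ under the rule $S(\cdot+z^0)$. The second model generates the same data as the first would if the shocks had mean $z^0$. The Kullback--Leibler divergence is thus at most $\kappa l\eta^2/2$. Taking $\eta=c/\sqrt l$ and applying Pinsker's inequality completes the proof.
\end{proof}

\subsection{Unrestricted selection}

We next allow the selected equilibrium of $G+z$ to depend on $\beta$ as well as on $z$, as in~\cite{BMM11,ZCL}.

\begin{theorem}\label{thm:unrestricted}
Fix the action sets, $B$, $\kappa$ and $p$. There is a constant $C$ such that the following holds for every $\Sigma$ with eigenvalues in $[1/\kappa,\kappa]$ and every $L\ge0$. Some two games with $\err_p(G,G')\ge e^{-C(1+L^2)}$ generate, under suitable unrestricted rules, the same law of $a$ given $\beta$ for all $|\beta|\le L$.

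Consequently, bounded shifters do not identify all games. With $N(0,\sigma^2I)$ shifters, every estimator has error at least $c_\sigma l^{-4C\sigma^2}$, with probability at least $1/3$, in some model.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:pair} with $M=2b_0$, separately for each $\beta$. If $|\beta|\le L$, let $h_i$ be the constant
\[
-\int_{U_i}\phi_\Sigma(z-\beta)\,dz\Big/\int_{V_i}\phi_\Sigma(z-\beta)\,dz
\]
on $V_i$. Otherwise let $h_i=0$. The numerator is $O(\eta)$, and the denominator is at least $e^{-C'(1+L^2)}$. So $|h_i|\le1/16$ when $\eta=e^{-C(1+L^2)}$ with $C$ large, and the conditional laws agree for $|\beta|\le L$.

For Gaussian shifters, take $L^2=\sigma^2(4\log(3l)+2d)$. Then $\nu(|\beta|>L)\le1/(3l)$, so the two laws of the data are within $1/3$ in total variation.
\end{proof}

\section{Extensions}\label{sec:ext}

\subsection{Graphical games}

In a graphical game, only the neighbors of a player enter the exponent.

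\begin{corollary}
Suppose that each player has at most $m$ actions, and that her payoff depends only on her own action and those of at most $n_0\ge1$ known neighbors. Suppose that shifters and shocks are independent across players, that the shock covariances are known, and that Assumption~\ref{as:tail} holds for each player with common constants. Under Assumption~\ref{as:sel}, for every $\gamma>0$ and $\eta\in(0,1)$,
\[
O\big(\eta^{-2-2n_0(m-1)(1-2/s)-\gamma}\log n\big)
\]
markets suffice to estimate all payoff differences of all players to within $2(m-1)\delta+\eta$, with probability at least $9/10$. The implied constant does not depend on $n$.
\end{corollary}

\begin{proof}
Fix $p$, and give her an arbitrary neighbor if she has none. Keep only the actions and shifters of $p$ and her neighbors. Average each $S^k$ over the shifts of the remaining players, which are independent of the retained ones. The resulting rule satisfies Lemma~\ref{lem:dom} for $p$ and her neighbors. The proof of Theorem~\ref{thm:convex} therefore applies, with $D\le n_0(m-1)$ and constants free of $n$.

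Run the estimator on $O(\log n)$ consecutive batches of markets, and take the median of each estimated difference. Given the earlier batches, each batch succeeds for $p$ with probability at least $3/4$. Azuma's inequality and a union bound over the players finish the proof.
\end{proof}

\subsection{Open questions}

Our lower bounds rely on correlated play, so the optimal exponent under Nash play may be larger. We also do not know the exponent for logistic shocks, or whether a convex program attains the optimal rate when the covariance is unknown.

\appendix

\section{Proofs of the approximation lemmas}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:box}]
A fixed affine change of variables multiplies the sum of the absolute coefficients by at most $C^K$, so we may take $Q=[-1,1]^d$. Expand $\psi$ in products of Legendre polynomials. There are at most $(K+1)^d$ products, each of total degree at most $K$ and bounded by $1$ on $Q$. By orthogonality, each coefficient in the expansion is at most $(2K+1)^d\int_Q|\psi|$. By the three-term recurrence, the absolute coefficients of the $j$th Legendre polynomial sum to at most $3^j$. Multiplying these bounds proves the lemma.
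\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:taylor}]
For complex $\beta$,
\[
|\phi_\Sigma(z-\beta)|\le\phi_\Sigma(z-\operatorname{Re}\beta)\,e^{\kappa|\beta|^2/2}.
\]
So $F$ is entire and $|F(\beta)|\le e^{\kappa|\beta|^2/2}$. Cauchy's estimate on the polydisc of radius $\sqrt j$ gives $|F_\alpha|\le e^{\kappa dj/2}j^{-j/2}$ for $|\alpha|=j$. There are at most $d^j$ such multi-indices, which proves the first bound.

Since $R\le\sqrt r$ and $(r/j)^{j/2}\le e^r$, we get $\|F\|\lesssim1$. The terms of degree above $K$ sum to at most
\[
\sum_{j>K}(Cr^{-\tau/2})^j\lesssim r^{-\tau K/2}\le\lambda^{-(d+2)}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
Let $v(\beta)$ be the vector with entries $(\beta/R)^\alpha\,\one\{\beta\in[-R,R]^d\}$ for $|\alpha|\le K$. Its dimension is polynomial in $r$, and its entries are bounded by $1$. Put
\[
\Gamma=\EE\,v(\beta)v(\beta)^\top,\qquad\hat\Gamma=\frac1l\sum_kv(\beta^k)v(\beta^k)^\top,\qquad\hat u=\frac1l\sum_kv(\beta^k)\one\{a^k=a\}.
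\]
Because $\tau\ge1-2/s$, the density of $\nu$ is at least $C^{-r}$ on $[-R,R]^d$. Lemma~\ref{lem:box} and the Cauchy--Schwarz inequality then give $\Gamma\succeq C^{-r}I$.

Let $\theta^k$ be the vector with entries $(S^k_a*\phi_\Sigma)_\alpha R^{|\alpha|}$ for $|\alpha|\le K$, and let $\bar\theta$ be the average of the $\theta^k$. By Assumption~\ref{as:sel}, the probability that $a^k=a$, given $\beta^k$ and the earlier markets, is $(S^k_a*\phi_\Sigma)(\beta^k)$. By Lemma~\ref{lem:taylor}, the mean of $v(\beta^k)\one\{a^k=a\}$ given the earlier markets therefore differs from $\Gamma\theta^k$ by $\lesssim\lambda^{-(d+2)}$. The same lemma gives $|\bar\theta|\lesssim1$.

Apply the Azuma--Hoeffding inequality to each entry of $\hat\Gamma$ and $\hat u$, with deviation $l^{-1/2}\log l\lesssim\lambda^{-\Lambda}$. Each application fails with probability at most $2e^{-(\log l)^2/8}$. So, with probability at least $1-1/l$ and for all $a$,
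\[
|\hat\Gamma-\Gamma|\lesssim\lambda^{-\Lambda},\qquad|\hat u-\Gamma\bar\theta|\lesssim\lambda^{-\Lambda}.
\]
On this event $|\hat\Gamma^{-1}|\lesssim1$. The rescaled coefficient vector of $\hat f_a$ is $\hat\theta=\hat\Gamma^{-1}\hat u$, and
\[
\hat\theta-\bar\theta=\hat\Gamma^{-1}\big(\hat u-\Gamma\bar\theta+(\Gamma-\hat\Gamma)\bar\theta\big).
\]
Hence $\|\hat f_a-f_a\|=|\hat\theta-\bar\theta|_1\lesssim\lambda^{-\Lambda}$.
\end{proof}

\end{document}
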